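# An Inflation Theorem for High-Dimensional Hawkes Processes under Penalized Least Squares Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized least squares in a reproducing kernel Hilbert space (RKHS) gives a closed-form estimator of the triggering kernels of a Hawkes process, cheap enough to be applied to many dimensions at once. In this paper, we ask what happens to the estimate for a fixed group of dimensions when many unrelated ones are fitted along with it. In ordinary regression, irrelevant covariates cost only variance. We show that here they change the limit. Let $U$ be the dimensionality, $A$ the support window and $T$ the horizon, with $UA/T\to\alpha\in(0,1)$. For Matérn kernels and unrelated Poisson dimensions, every self-triggering kernel acquires a spurious refractory period, and every true triggering kernel is multiplied by a factor of at least $(1-\alpha)^{-1/2}$. We determine this factor, which for the Laplace kernel is given by an elliptic integral. For the Gaussian kernel with fixed hyperparameters, the integrated squared error on the fixed group diverges. Finally, we give a reweighted loss that removes the bias and keeps all dual coefficients equal to one.

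## 1 Introduction

Multivariate Hawkes processes (Hawkes, 1971) are a standard tool for reading interactions from event data in neuroscience, finance and seismology. The shape of an estimated triggering kernel is given a scientific meaning: a peak is read as excitation, and a dip at short lags as refractoriness. It therefore matters which shapes an estimator can produce on its own.

Recently, Kim & Iwata (2026), building on Bonnet & Sangnier (2025), proved a representer theorem for the penalized least squares estimator of triggering kernels in an RKHS. All of its dual coefficients equal one, so fitting reduces to a single linear system. They tested scalability in the dimensionality by placing independent copies of a small network side by side, and for that experiment reported computation time only.

That design raises a statistical question: does the estimate for one block depend on the presence of the others? The other blocks carry no information about it, so one would expect additional noise and nothing else.

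In this paper, we show that the dependence is of first order when $U$ is proportional to $T$. The unrelated dimensions act as a deterministic frequency filter, and the estimator solves the Wiener–Hopf equation of the filtered process. For Poisson dimensions and vanishing regularization, the filter becomes flat on every bounded frequency band, which suggests that the bias should disappear. Instead, a boundary layer forms at lag zero and rescales the entire estimate. We compute this effect and show how to cancel it.

## 2 Proposed Analysis

### 2.1 Preliminary: Hawkes Processes with Many Dimensions

Let $k$ be a continuous positive semi-definite kernel on $[0,A]$ with RKHS $\mathcal H$. In convolutions and Fourier transforms, functions on $[0,A]$ are set to zero outside $(0,A]$. We write $\tilde f(\omega)=\int e^{-\mathrm i\omega s}f(s)ds$, and $\check z$ for the inverse transform of $z$. For each dimension $i$, the estimator of Kim & Iwata (2026) minimizes

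$$
\int_0^T\lambda_i^2\,dt-2\int_0^T\lambda_i\,dN_i+\frac1\gamma\sum_{j=1}^U\|g_{ij}\|_{\mathcal H}^2,\qquad \lambda_i(t)=\mu_i+\sum_{j=1}^U\int_0^Tg_{ij}(t-s)\,dN_j(s),\tag{1}
$$

over $\mu_i\in\mathbb R$ and $g_{ij}\in\mathcal H$. We let $\gamma$ depend on $T$ and put $\eta=1/(\gamma T)$. The main case is $\eta\to0$, which includes fixed $\gamma$.

The data consist of independent blocks: one *target* block with $m_0$ dimensions, and $n$ identically distributed *bystander* blocks with $m$ dimensions each. The estimator is not told this structure. We let $T\to\infty$ with $\kappa=n/T>0$ fixed, so that $UA/T\to\alpha:=\kappa mA$.

Each block is a stationary simple point process with rate vector $\Lambda$ and finite fourth moments, and satisfies three conditions.

- Its covariance measure is $\mathrm{diag}(\Lambda)\delta_0+\sigma(u)du$, with $\sigma\in L^2$ and $\int(1+|u|)|\sigma(u)|du<\infty$.
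- Its reduced fourth cumulant measure has finite total variation.
- Its spectrum $\mathrm{diag}(\Lambda)+\tilde\sigma(\omega)$ is uniformly positive definite.

Subcritical linear Hawkes processes with positive rates and bounded non-negative kernels supported in $[0,A]$ qualify. This follows from their explicit spectrum and from the cluster representation (Hawkes & Oakes, 1974), in which cluster sizes have all moments.

Let $S^0$ and $S$ be the target and bystander spectra. We assume throughout that

$$
\bar\alpha:=\kappa A\,\frac{\sup_\omega\operatorname{tr}S(\omega)}{\inf_\omega\lambda_{\min}(S(\omega))}<1 .\tag{2}
$$

For Poisson bystanders with a common rate, $\bar\alpha=\alpha$.

From now on, $i,j$ are target dimensions, and $\hat g_i=(\hat g_{ij})_{j\le m_0}$ is the target part of row $i$ of the fit. The estimand $g_i\in L^2$ is the solution of the Wiener–Hopf equation

$$
\Lambda_jg_{ij}(s)+\sum_{l\le m_0}\int_0^Ag_{il}(t)\sigma_{lj}(s-t)\,dt=\sigma_{ij}(s),\qquad0<s\le A .\tag{3}
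$$

For the Hawkes processes just described, this is the true triggering kernel (Bacry & Muzy, 2016). Constants $C$ do not depend on $T$ or $\eta$.

### 2.2 An Inflation Theorem for Linear Hawkes Processes

We call $k$ a *Sobolev kernel of order* $q\in\{1,2,\dots\}$ if $\mathcal H=H^q[0,A]$ and, for some $\varsigma>0$,

$$
\Bigl|\langle f,u\rangle_{\mathcal H}-\varsigma\int_0^Af^{(q)}u^{(q)}\Bigr|\le C\|f\|_{C^{q-1}}\|u\|_{C^{q-1}} .\tag{4}
$$

The Matérn kernel with spectral density proportional to $(\beta^2+\omega^2)^{-q}$ is an example. Its squared norm is $\varsigma\int((\partial+\beta)^qf)^2$ plus a quadratic form in $f(0),\dots,f^{(q-1)}(0)$ (Hájek, 1962), and integration by parts gives (4). The case $q=1$ is the Laplace kernel.

Define $\rho(\xi)\in[1-\alpha,1)$ and $\Omega(\xi)$ by

$$
\frac1{\rho(\xi)}=1+\frac{\alpha}{\Omega(\xi)},\qquad\Omega(\xi)=\xi^{2q}+\rho(\xi),\tag{5}
$$

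and let $p$ be the inverse Fourier transform of $1-\rho$. For $\tau>0$, the *profile* $\psi\in H^q(\mathbb R_+)$ is the solution of

$$
\tau\int_0^\infty\psi^{(q)}f^{(q)}+\int_0^\infty(\psi-p*\psi+p)\,f=0\qquad\text{for all }f\in H^q(\mathbb R_+).\tag{6}
$$

Theorem 1 is our main result. In it, $\epsilon_0>0$ is an absolute constant, fixed in Proposition 4.

**Theorem 1.** *Let the bystanders be Poisson processes of rate $\nu$, and let $k$ be a Sobolev kernel of order $q$. Suppose that the bandwidth $h=(\varsigma\eta/\nu)^{1/2q}$ satisfies $h\to0$ and $1/h=O(T^{\epsilon_0})$. Let $\psi_i$ be the profile for $\tau=\nu/\Lambda_i$, and put $c_i=1-\int_0^\infty\psi_i$. Then $c_i\ge(1-\alpha)^{-1/2}$, and*

$$
\Bigl\|\hat g_{ij}-c_i\,g_{ij}-\mathbf 1_{i=j}\,\frac1h\psi_i\Bigl(\frac{\cdot}{h}\Bigr)\Bigr\|_{L^2[0,A]}\longrightarrow0\quad\text{in probability}.\tag{7}
$$

The last term in (7) is a spurious refractory period. It has width of order $h$ and negative mass $1-c_i$, and it appears even if the target is Poisson. Away from it, the true kernels are recovered with the right shape and the wrong size. Integrating (7) gives

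$$
I-\int\hat g\ \longrightarrow\ \mathrm{diag}(c)\Bigl(I-\int g\Bigr).
$$

Fixed $\gamma$ is covered when $q\ge1/(2\epsilon_0)$.

Theorem 1 is proved in Section 2.3. Proposition 2, proved in Appendix A, evaluates the factor.

**Proposition 2.** *The function $p$ is even, continuous and exponentially decaying. Equation (6) has a unique solution, and $e^{\epsilon s}\psi\in H^q(\mathbb R_+)$ for some $\epsilon>0$. The factor $c=1-\int\psi$ equals*

$$
c=\sqrt{\frac{1+\tau\,\psi^{(q-1)}(0)^2}{1-\alpha}} .\tag{8}
$$

*For $q=\tau=1$,*

$$
c=\frac{w+w^{-1}}{2\sqrt{1-\alpha}},\qquad w=\frac2\pi\int_0^{\pi/2}\sqrt{1-\alpha\sin^2\theta}\,d\theta .\tag{9}
$$

### 2.3 Construction of the Limiting Equation

We now allow any kernel and any bystander law. A *filter* is a positive even measurable function $r(\omega)$ with bounded logarithm, and we put $d(r,r')=\|\log r-\log r'\|_\infty$. For row vectors of functions, define

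$$
\Gamma[r](f,u)=\int r\,\tilde fS\tilde u^*\,\frac{d\omega}{2\pi},\qquad x[r](\omega)=\kappa\sum_a\tilde f_a(\omega)S(\omega)\tilde f_a(\omega)^*,
$$

where $(f_a)$ is an orthonormal basis of $\mathcal H^m$ for the inner product $\eta\langle\cdot,\cdot\rangle_{\mathcal H}+\Gamma[r]$. The sum is a trace, so it does not depend on the basis and decreases when the inner product increases. Let $\Gamma^0[r]$ be the same form with $S^0$ in place of $S$.

We treat (1) together with a reweighted version. Let $\mathcal T(z)$ be the Fourier multiplier $z$ compressed to $L^2[0,T]$. For $y=0$ or $y=x[1]$, put $W=(I-\mathcal T(y))^{-1}$. Appendix B shows that $y$ is integrable and $0\le y\le\bar\alpha$, so $W-I$ has a continuous kernel $V$. We add to (1) the term

$$
\iint V(t,t')\,d\varepsilon_i(t)\,d\varepsilon_i(t'),\qquad d\varepsilon_i=dN_i-\lambda_i\,dt,\tag{10}
$$

and determine $\mu_i$ by $\varepsilon_i([0,T])=0$. This is the optimality condition for $\mu_i$ in (1), so $y=0$ gives exactly the original estimator.

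The next two propositions, proved in Appendices B and C, identify the filter created by the bystanders.

**Proposition 3.** *The map $\Phi(r)=1/(1-y+x[r])$ has a unique fixed point $r$ among filters, and $1-\bar\alpha\le r\le(1-\bar\alpha)^{-1}$. If $d(r',\Phi(r'))\le\epsilon$ and $\epsilon$ is small enough, then $d(r',r)\le C\epsilon$. The threshold and the constant depend only on $\bar\alpha$.*

With this $r$, define $g_i^\eta\in\mathcal H^{m_0}$ by requiring, for all $f\in\mathcal H^{m_0}$,

$$
\eta\langle f,g_i^\eta\rangle_{\mathcal H}+\Gamma^0[r](f,g_i^\eta)=\ell_i[r](f):=\int\tilde f\,\bigl(rS^0-\mathrm{diag}(\Lambda)\bigr)\mathbf e_i\,\frac{d\omega}{2\pi}.\tag{11}
$$

This is the penalized form of (3) for the spectrum $rS^0$. We measure the complexity of the kernel by

$$
D=1+\sup\{\|f\|_\infty^2:\ \eta\|f\|_{\mathcal H}^2+\|f\|_2^2\le1\}.
$$

**Proposition 4.** *There is an absolute constant $\epsilon_0>0$ such that, if $D=O(T^{\epsilon_0})$, then $\|\hat g_i-g_i^\eta\|_2\to0$ in probability.*

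To bound $D$, put $\|f\|_h^2=\|f\|_2^2+h^{2q}\|f^{(q)}\|_2^2$. For $h\le1$, the standard interpolation inequalities read

$$
\|f^{(l)}\|_\infty\le Ch^{-l-1/2}\|f\|_h\quad(l<q),\qquad\|f'\|_2\le Ch^{-1}\|f\|_h .\tag{12}
$$

Thus $D\le C\eta^{-1/2q}$ for $\eta\le1$ whenever $\mathcal H\subset H^q$. Proposition 4 therefore covers the Gaussian kernel, and any fixed set of Fourier features, at every fixed $\gamma$.

*Proof of Theorem 1.* Here $m=1$, $y=0$ and $D\le C/h$. By Propositions 2 and 4, it suffices to prove (7) for $g_i^\eta$. Put $\rho_h(\omega)=\rho(h\omega)$ and $p_h=h^{-1}p(\cdot/h)$.

*Step 1: $\|r-\rho_h\|_\infty=O(h)$.* By (4) and (12), the inner product defining $x[\rho_h]$ equals $\nu a_h$ up to a factor $1+O(h)$. For complex functions,

$$
a_h(u,f)=h^{2q}\int_0^Au^{(q)}\bar f^{(q)}+\int_0^A(u-p_h*u)\bar f,\qquad a_h(f,f)\ge(1-\alpha)\|f\|_h^2 .
$$

Fix $\omega$, and put $E(s)=e^{\mathrm i\omega s}$ and $u=E/\Omega(h\omega)$ on $[0,A]$. Then $x[\rho_h](\omega)$ is $(1+O(h))\kappa$ times the squared dual $a_h$-norm of $f\mapsto\int E\bar f$.

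Integration by parts gives $a_h(u,f)=\int E\bar f+R(f)$. The remainder consists of the boundary terms $\pm h^{2q}u^{(2q-1-l)}\bar f^{(l)}$ for $l<q$, and of the part of the convolution lost outside $[0,A]$. Since $\Omega(\xi)\ge(1+\xi^{2q})/C$ and $p$ decays exponentially,

$$
|R(f)|\le Ch\sum_{l<q}h^l\|f^{(l)}\|_\infty
$$

uniformly in $\omega$. Hence $|R(u)|\le Ch$, and $|R(f)|\le Ch^{1/2}\|f\|_h$ by (12). Write $R=a_h(v,\cdot)$. The squared dual norm is then

$$
a_h(u-v,u-v)=a_h(u,u)-2\operatorname{Re}R(u)+a_h(v,v)=\frac{A}{\Omega(h\omega)}+O(h).
$$

By (5), $d(\rho_h,\Phi(\rho_h))=O(h)$, and Proposition 3 gives the claim.

*Step 2: $\|r-\rho_h\|_2\to0$.* Integration by parts and (12) give $|\tilde f(\omega)|\le C\|f\|_h/|h\omega|$. Hence $0\le1-r\le x[r]\le C(h\omega)^{-2}$, and the same bound holds for $1-\rho_h$. Therefore

$$
\|r-\rho_h\|_2^2\le C\int\min\{h,(h\omega)^{-2}\}^2d\omega=O(h^{1/2}).
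$$

*Step 3: subtracting the boundary layer.* Let $\mathcal A$ be the bilinear form on the left of (11). For small $h$, we have $\mathcal A(f,f)\ge\|f\|_h^2/C$. Put

$$
\psi_h=h^{-1}\psi_i(\cdot/h),\qquad v_h=g_i^\eta-\psi_h|_{[0,A]}\,\mathbf e_i^\top,\qquad\chi_h(\omega)=1-\overline{\tilde\psi_i(h\omega)} .
$$

The function $\chi_h$ is bounded and tends pointwise to $c_i$. We claim that

$$
\mathcal A(f,v_h)=\int r\chi_h\,\tilde f\tilde\sigma\mathbf e_i\frac{d\omega}{2\pi}+\Lambda_i\Bigl\{\int(\rho_h\chi_h-1)\tilde f_i\frac{d\omega}{2\pi}-\tau h^{2q}\int_0^A\psi_h^{(q)}f_i^{(q)}\Bigr\}+o(1)\|f\|_h .
$$

This follows from (11), $S^0=\mathrm{diag}(\Lambda)+\tilde\sigma$ and $\eta\varsigma=\Lambda_i\tau h^{2q}$, with three errors.

- Truncating $\psi_h$ at $A$ costs a term exponentially small in $1/h$.
- Replacing $r$ by $\rho_h$ in the braces costs $C\|r-\rho_h\|_2\|f\|_2$.
- Using (4) costs $Ch^{2q}\,h^{-q}\,h^{-q+1/2}\|f\|_h=Ch^{1/2}\|f\|_h$.

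Extend $f_i$ to $\mathbb R_+$ with $H^q$ norm at most $Ch^{-q}\|f\|_h$, and apply (6) after rescaling by $h$. The braces then reduce to integrals over $(A,\infty)$, which are exponentially small.

In the first term, $r\chi_h\to(1-\alpha)c_i$ boundedly and pointwise, and $\tilde\sigma\in L^2$. Equation (3) says that $\int\tilde f\tilde\sigma\mathbf e_i\,d\omega/2\pi=\Gamma^0[1](f,g_i)$. Consequently,

$$
\mathcal A(f,v_h)=(1-\alpha)\,\Gamma^0[1](f,c_ig_i)+o(1)\|f\|_h .
$$

For a fixed smooth $u$, we likewise have $\mathcal A(f,u)=(1-\alpha)\Gamma^0[1](f,u)+o(1)\|f\|_h$. Subtracting and taking $f=v_h-u$ yields $\limsup\|v_h-u\|_2\le C\|c_ig_i-u\|_2$. Smooth functions are dense, so $v_h\to c_ig_i$ in $L^2$. ∎

### 2.4 Inconsistency and Correction

The failure is not confined to Sobolev kernels or Poisson bystanders. Proposition 5 is proved in Appendix D.

**Proposition 5.** *Let $\mathcal H$ be a dense subspace of $H^1[0,A]$, and suppose that $\eta\to0$ and $D=O(T^{\epsilon_0})$. Then the estimator (1) satisfies $\|\hat g_i-g_i\|_2\to\infty$ in probability, for every target dimension $i$.*

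The Gaussian RKHS contains all polynomial multiples of a Gaussian function, so it is dense in $H^1$. Proposition 5 therefore applies to the Gaussian kernel with fixed hyperparameters, for arbitrarily small $\alpha>0$. The reweighting removes the problem.

**Proposition 6.** *Let $\mathcal H$ be dense in $L^2[0,A]$, and suppose that $\eta\to0$ and $D=O(T^{\epsilon_0})$. Then the reweighted estimator with $y=x[1]$ satisfies $\|\hat g_i-g_i\|_2\to0$ in probability.*

*Proof.* With this $y$ we have $\Phi(1)=1$, so $r\equiv1$. By (3) and (11), $g_i^\eta$ minimizes $\Gamma^0[1](f-g_i,f-g_i)+\eta\|f\|_{\mathcal H}^2$. By density, the minimum tends to zero, so $g_i^\eta\to g_i$ in $L^2$. Now apply Proposition 4. ∎

For Poisson bystanders, let $(\vartheta_l,\varphi_l)$ be the $L^2$-normalized Mercer eigenpairs of $k$. Then

$$
y(\omega)=\kappa\sum_l\frac{\nu\vartheta_l}{\eta+\nu\vartheta_l}\,|\tilde\varphi_l(\omega)|^2,
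$$

which does not require knowing which dimensions are bystanders. Each row of the reweighted fit is obtained by applying one linear map, common to all $i$, to $dN_i-T^{-1}N_i([0,T])dt$. Every event therefore still enters with dual coefficient one.

## 3 Related Work

The estimator (1), its closed form and the block design are due to Kim & Iwata (2026), who give no asymptotic theory. Recent asymptotic work on least squares and estimating equations for Hawkes processes includes Poignard & Potiron (2026) and Davis & Kresin (2026), both for parametric models. For large networks, Hansen et al. (2015), Bacry et al. (2020) and Baars et al. (2026) bound the error of estimators that exploit sparsity. To our knowledge, no earlier work determines the limit of a nonparametric Hawkes estimator when $U$ is proportional to $T$.

The closest result is that of Mikusheva & Sølvsten (2023), in the line of Nickell (1981). They show that least squares with many autocorrelated controls is inconsistent in discrete time, because partialling out the controls mixes past and future. They correct it by a weighting that cancels the relevant off-diagonal traces of the residual operator. The same mechanism operates here, and (10) is a symmetric frequency-domain version of their idea. In Theorem 1, however, the controls are white, and the autocorrelation comes from the RKHS penalty on a time scale that shrinks to zero. The resulting boundary layer and multiplicative factor are continuous-time effects.

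Equation (5) is the equation of Marchenko & Pastur (1967), which Loubaton (2016) studied for block-Hankel matrices. Exact ridge asymptotics for convolutional or dependent designs appear in Sahraee-Ardakan et al. (2021), Moniri & Hassani (2024) and Lahiry & Tieplova (2026). Appendix C adapts the leave-one-out method of Silverstein & Bai (1995) to function-valued coefficients, a measure-valued response and a vanishing penalty. We also use Thompson's metric, Combes–Thomas weights and Wiener–Hopf factorization, all of which are classical.

## 4 Examples

Table 1 evaluates (9) for the Laplace kernel and a univariate target whose rate equals that of the bystanders. A true branching ratio $R$ is estimated as $1-c(1-R)$. With the values $A=5$ and $T=2000$ used by Kim & Iwata (2026), the four rows correspond to $U=100$, $200$, $300$ and $360$.

**Table 1.** Limiting values computed from (9).

| $\alpha$ | $(1-\alpha)^{-1/2}$ | $c$ | Estimate when $R=0$ | Estimate when $R=0.5$ |
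|---|---|---|---|---|
| 0.25 | 1.155 | 1.157 | −0.157 | 0.421 |
| 0.50 | 1.414 | 1.430 | −0.430 | 0.285 |
| 0.75 | 2.000 | 2.068 | −1.068 | −0.034 |
| 0.90 | 3.162 | 3.360 | −2.360 | −0.680 |

At $\alpha=0.5$, excitation at positive lags is overstated by 43%. At the same time, every target with $R<0.3$ is reported as self-inhibiting on balance.

## 5 Conclusion

We have shown that unrelated dimensions bias the closed-form RKHS estimator of Hawkes triggering kernels through a deterministic frequency filter. For Sobolev kernels and Poisson bystanders, the bias consists of a spurious refractory period and an inflation by at least $(1-UA/T)^{-1/2}$. A reweighted loss cancels the filter.

*Limitations:* The analysis assumes independent blocks and condition (2), and we have run no simulations. The exponent $\epsilon_0$ is small and not optimized, so for rough kernels Theorem 1 requires $\gamma$ to decrease with $T$. For the Gaussian kernel we prove divergence of the error but do not identify an inflation factor. The correction takes the bystander spectrum as known.

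## A Proof of Proposition 2

*Existence and decay.* Solving (5) gives

$$
2\rho=1-\alpha-\xi^{2q}+\sqrt{(\xi^{2q}+1+\alpha)^2-4\alpha}.
$$

Thus $1-\rho$ is analytic and $O(|\xi|^{-2q})$ in a strip around the real axis. This gives the stated properties of $p$, and $\int p=1-\rho(0)=\alpha$.

The bilinear part $a$ of (6) is coercive because $\rho\ge1-\alpha$, so the Lax–Milgram theorem gives a unique solution. For small $\epsilon$, the form $a(e^{-\epsilon s}u,e^{\epsilon s}f)$ extends to $H^q$ and differs from $a$ by $O(\epsilon)$, so it is also coercive. Solve the corresponding problem with right-hand side $-\int pe^{\epsilon s}f$. Then $e^{-\epsilon s}u$ satisfies (6) for compactly supported $f$, hence for all $f$, and so equals $\psi$.

*Equation (8).* Put $\mathfrak a=\delta_0-\psi(s)ds$ and $F(s)=\mathfrak a((-\infty,s])$, so that $F(0)=1$ and $F(\infty)=c$. By exponential decay and a cutoff, we may take $f=F$ in (6). The three contributions are

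$$
\tau\int\psi^{(q)}F^{(q)}=\frac\tau2\psi^{(q-1)}(0)^2,\qquad\int\psi F=\frac{1-c^2}2,
$$

$$
\int(p*\mathfrak a)F=\iint\Bigl(\int_{t'-t}^\infty p\Bigr)\mathfrak a(dt)\,\mathfrak a(dt')=\frac{\alpha c^2}2 .
$$

The last equality follows by exchanging $t$ and $t'$, since $p$ is even. The three terms sum to zero, which gives (8) up to sign.

To fix the sign, replace $p$ by $\theta p$ for $0\le\theta\le1$. Then $c$ is continuous in $\theta$, never vanishes by the same identity, and equals $1$ at $\theta=0$. Hence $c>0$.

*Equation (9).* Let $q=\tau=1$, and let $b$ be the inverse Fourier transform of $\log(\Omega(\xi)/(1+\xi^2))$. Like $p$, it is even, continuous and exponentially decaying. Put

$$
\Omega_+(z)=(1+z)\exp\int_0^\infty e^{-zs}b(s)ds,\qquad\text{so that}\qquad\Omega_+(\mathrm i\xi)\,\Omega_+(-\mathrm i\xi)=\Omega(\xi).
$$

By (6), the distribution $-\mathfrak a''+\mathfrak a-p*\mathfrak a$ vanishes on $(0,\infty)$. It decays exponentially on $(-\infty,0)$ and has order at most two at the origin. Its two-sided Laplace transform is therefore analytic and $O(1+|z|^2)$ in a half-plane $\operatorname{Re}z<\epsilon$.

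Dividing by $\Omega_+(-z)$ continues $\Omega_+(z)\int e^{-zs}\mathfrak a(ds)$ from the right half-plane to an entire function of linear growth. By Liouville's theorem and expansion at $z\to+\infty$, this function is $z+w-\psi(0)$, where $w=1+b(0)$.

Setting $z=0$ gives $c\sqrt{1-\alpha}=w-\psi(0)$. Together with (8), this yields $\psi(0)=(w-w^{-1})/2$ and the formula for $c$.

It remains to evaluate $w$. Since $\int_0^\infty\log(1+\xi^{-2})d\xi=\pi$, we have $w=\pi^{-1}\int_0^\infty\log(1+\rho/\xi^2)d\xi$. Substitute $\rho/\xi^2=\tan^2\theta$. By (5), $\rho=1-\alpha\sin^2\theta$ and $\xi=\sqrt\rho\cot\theta$. Integration by parts gives $w=\pi^{-1}\int_0^{\pi/2}2\xi\tan\theta\,d\theta$, which is (9). ∎

## B Proof of Proposition 3

Let $\mathcal R$ be the set of filters with values in $[1-\bar\alpha,(1-\bar\alpha)^{-1}]$, which is complete for $d$. For a unit vector $v$, we have $|\tilde f(\omega)v|^2\le A\|f\|_2^2$. Diagonalizing $S(\omega)$ therefore gives $x[r]\le\bar\alpha/\inf r$. Hence $y\le\bar\alpha$ and $\Phi(\mathcal R)\subset\mathcal R$. For $r\in\mathcal R$, the definition of $D$ also gives

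$$
\|x[r]\|_1\le C\sum_a\|f_a\|_2^2\le CD .\tag{B1}
$$

For $r\in\mathcal R$, the ratio $\theta=x[r]/(1-y+x[r])$ is at most a constant $\theta_0<1$ depending only on $\bar\alpha$. Let $r'$ be any filter and put $t=e^{d(r,r')}$. The two inner products agree up to the factor $t$, so $x[r]/t\le x[r']\le t\,x[r]$. Consequently,

$$
\frac{\Phi(r')}{\Phi(r)}\le\frac1{1-\theta+\theta/t}\le t^{\theta_0}\le1+\theta_0(t-1),\qquad\frac{\Phi(r)}{\Phi(r')}\le1+\theta_0(t-1).
$$

By symmetry, the bound $t^{\theta_0}$ shows that $\Phi$ is a contraction on $\mathcal R$. Let $r$ be its fixed point. If $d(r',\Phi(r'))\le\epsilon$, then $t\le e^\epsilon(1+\theta_0(t-1))$. This gives stability and, for $\epsilon=0$, uniqueness.

The argument is unchanged if $\delta\|f\|_2^2$ is added to the penalty in $x[r]$ while $y$ is kept fixed. We denote that map by $\Phi_\delta$. ∎

## C Proof of Proposition 4

For $0<\delta\le1$, let $\mathcal G_\delta$ be $\mathcal H$ with squared norm $\eta\|f\|_{\mathcal H}^2+\delta\|f\|_2^2$, and put $L=D/\delta$. Point evaluations have squared norm at most $L$, so an orthonormal basis $(e_a)$ for one block satisfies $\sum_a\|e_a\|_2^2\le CL$. We identify forms and functionals with operators and vectors. Constants $C$ do not depend on $\delta$, and HS denotes the Hilbert–Schmidt norm.

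### C.1 Estimates for One Block

In this subsection, $N$ is a block of either type, and $S,\Gamma,\ell_i$ refer to that block. Put $M=N-\Lambda\,dt$ and $f*M=\sum_jf_j*M_j$. We define two operators into $L^2[0,T]$:

- $Xf=T^{-1/2}f*M$ is the stationary feature.
- $Yf$ is $T^{-1/2}f*(N|_{[0,T]})$ minus its time average. This is the feature that the estimator uses.

On $[0,T]$, put $\zeta'=T^{-1/2}M_i$ and $\zeta=\zeta'-T^{-1}\zeta'([0,T])\,dt$. For a symbol $z$, put

$$
[z]=\|z\|_\infty+\Bigl(\int(1+|u|)|\check z(u)|^2du\Bigr)^{1/2}.
$$

Then $\|\mathcal T(z)\|_{\rm HS}\le\sqrt T[z]$. Young's inequality gives $[\tilde uS\tilde f^*]\le C\|u\|_2\|f\|_2$ and $[\tilde fS\mathbf e_i]\le C\|f\|_2$.

*Moments.* For a deterministic kernel $K$ with values in a Hilbert space,

$$
\operatorname{Var}\iint K\,dM_j\,dM_l\le C\iint\|K(s,t)\|^2ds\,dt+C\sup_u\int\|K(s,s+u)\|^2ds .\tag{C1}
$$

Indeed, the variance is the sum of two covariance pairings and a fourth cumulant term, and Cauchy–Schwarz bounds each.

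Let $Z$ be a deterministic bounded operator, and take $K(s,t)=\langle f(\cdot-s),Zu(\cdot-t)\rangle$ on $[-A,T]^2$. Then $\|K\|_2\le\sqrt T\|Z\|\|f\|_1\|u\|_2$ and $|K|\le\|Z\|\|f\|_2\|u\|_2$. Thus

$$
\mathbb E\langle Xf,ZXu\rangle=\frac1T\operatorname{tr}Z\mathcal T(\tilde uS\tilde f^*),\qquad\operatorname{Var}\langle Xf,ZXu\rangle\le\frac CT\|Z\|^2\|f\|_2^2\|u\|_2^2 .\tag{C2}
$$

We also have

$$
\mathbb E\|X^*ZX\|_{\rm HS}^2\le\frac{CL^2}T\|Z\|_{\rm HS}^2,\qquad\mathbb E\|X\|_{\rm HS}^4\le CL^2,\qquad\mathbb E\|X-Y\|_{\rm HS}^2\le\frac{CL}T .\tag{C3}
$$

The first bound is (C2) summed over the basis. The second uses the fourth moments of the counts on a window of length $A$. For the third, $\sqrt T(X-Y)f$ is the sum of two terms: the contribution of the events in $[-A,0)$, which is supported in $[0,A]$, and a constant with second moment at most $C\|f\|_2^2/T$.

*Toeplitz operators.* For $v\in L^2\cap L^\infty$,

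$$
\Bigl|\frac1T\operatorname{tr}\mathcal T(v)\mathcal T(z)-\int vz\frac{d\omega}{2\pi}\Bigr|=\Bigl|\int\min\{1,|u|/T\}\,\check v(u)\check z(-u)du\Bigr|\le\frac{\|v\|_2[z]}{\sqrt T}.\tag{C4}
$$

For real $z\ge-\bar\alpha$,

$$
\|(I+\mathcal T(z))^{-1}-\mathcal T(1/(1+z))\|_{\rm HS}\le C[z].\tag{C5}
$$

To see (C5), note that $I-\mathcal T(1+z)\mathcal T(1/(1+z))$ factors through convolution by $\check z$ from $\mathbb R\setminus[0,T]$ to $[0,T]$. That operator has squared HS norm $\int\min\{|u|,T\}|\check z|^2$.

*Operators that act like filters.* Let $Z$ be a random self-adjoint operator with $\|Z\|\le(1-\bar\alpha)^{-1}$. Let $r'$ be a filter with $1-r'\in L^2$, and let $\epsilon\ge T^{-1/2}$. We write $Z\approx_\epsilon r'$ if $\mathbb E\|I-Z\|_{\rm HS}^2\le\epsilon^2T^2$ and

$$
\mathbb E\Bigl|\frac1T\operatorname{tr}(I-Z)\mathcal T(z)-\int(1-r')z\frac{d\omega}{2\pi}\Bigr|^2\le\epsilon^2[z]^2\quad\text{for all }z.\tag{C6}
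$$

The relation persists, with $3\epsilon$, if $Z$ is changed by at most $\epsilon\sqrt T$ in root mean square HS norm and $r'$ by at most $\epsilon$ in $L^2$.

**Lemma 7.** *If $Z\approx_\epsilon r'$ and $Z$ is independent of $N$, then the norms of*

$$
X^*ZX-\Gamma[r'],\qquad Y^*ZY-\Gamma[r'],\qquad Y^*Z\zeta-\ell_i[r']
$$

*have expectation at most $CL\epsilon$. Here $Z\zeta=\zeta-P\zeta$, where $P=I-Z$ acts through its kernel.*

*Proof.* The first claim follows by conditioning on $Z$ and summing (C2) and (C6) over the basis. The second then follows from (C3).

For the third, first consider $Y^*\zeta=Y^*\zeta'$. By the description of $X-Y$ above, it differs from $X^*\zeta'$ by at most $C\sqrt{L/T}$ in mean. Lag zero is excluded from the features, so $\mathbb EX^*\zeta'=\ell_i[1]$. The variance is at most $CL/T$ by (C1).

Next consider $Y^*P\zeta$. We have $\mathbb E\|\zeta-\zeta'\|_2^2\le C/T$ and $\mathbb E\|P\zeta'\|_2^2\le C\,\mathbb E\|P\|_{\rm HS}^2/T\le C\epsilon^2T$. By (C3), replacing $Y^*P\zeta$ with $X^*P\zeta'$ therefore costs $C\sqrt L\epsilon$ in mean.

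Given $P$, the vector $TX^*P\zeta'$ is a sum of double integrals as in (C1). Their kernels satisfy $\iint\|K\|^2\le CL\|P\|_{\rm HS}^2$ and $\|K(s,t)\|^2\le CL\|P(\cdot,t)\|_2^2$. The conditional variance of $X^*P\zeta'$ thus has expectation at most $CL\epsilon^2$.

Its conditional mean is $f\mapsto T^{-1}\operatorname{tr}P\mathcal T(\tilde fS\mathbf e_i)$. By (C6), this is within $C\sqrt L\epsilon$ of $\ell_i[1]-\ell_i[r']$ in mean. ∎

### C.2 Eliminating the Bystanders

Index the target by $0$. Put $\mathbf X=(X_1,\dots,X_n)$ and $\mathbf Y=(Y_1,\dots,Y_n)$, and let $B$ be the operator of the penalty $\eta\|\cdot\|_{\mathcal H}^2$.

After eliminating $\mu_i$, the loss divided by $T$ is $\langle u,Wu\rangle-2\int Wu\,d\zeta$ up to a constant. Here $u=Y_0f+\mathbf Yf'$, where $f$ and $f'$ are the target and bystander parts of the row. Eliminating $f'$ from the normal equations gives

$$
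(B+Y_0^*\hat QY_0)\hat g_i=Y_0^*\hat Q\zeta,\qquad\hat Q=W-W\mathbf Y(B+G)^{-1}\mathbf Y^*W,\qquad G=\mathbf Y^*W\mathbf Y.\tag{C7}
$$

The operator $\hat Q$ satisfies $0\preceq\hat Q\preceq W$ and is independent of the target. We show that it acts like $r$, working first with the larger penalty $\|\cdot\|^2_{\mathcal G_\delta}$.

Write $\lesssim$ for an inequality up to $C$ times an absolute power of $L$. Only finitely many such inequalities occur. We can therefore take $\delta=T^{-a}$, with an absolute $a>0$, so that every quantity below that is $\lesssim T^{-1/2}$ is $O(\delta)$ whenever $D=O(1/\delta)$. Put $\epsilon_0=a/5$.

*Step 1: leaving one block out.* Work in $\mathcal G_\delta$. Let $Q=(W^{-1}+\mathbf X\mathbf X^*)^{-1}$, and let $Q_b$ be the same operator without block $b$. Put

$$
\Gamma_b=X_b^*Q_bX_b,\qquad H_b=(I+\Gamma_b)^{-1},\qquad\bar\Gamma=\mathbb E\Gamma_1,\qquad\bar H=(I+\bar\Gamma)^{-1}.
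$$

The resolvent identity gives $QX_b=Q_bX_bH_b$ and $Q_b-Q=Q_bX_bH_bX_b^*Q_b$. The latter has trace norm at most $C\|X_b\|_{\rm HS}^2$.

The Efron–Stein inequality states that $\operatorname{Var}F\le\sum_b\mathbb E|F-F_b|^2$ whenever $F_b$ does not depend on block $b$. With (C3), it yields

$$
\operatorname{Var}\bigl(T^{-1}\operatorname{tr}(I-Q)\mathcal T(z)\bigr)\lesssim[z]^2/T,\tag{C8}
$$

and the same bound for $Q_1$. Together with (C2), this gives

$$
\mathbb E\|H_1-\bar H\|_{\rm HS}^2\le\mathbb E\|\Gamma_1-\bar\Gamma\|_{\rm HS}^2\lesssim1/T.
$$

Define $x_T$ like $x[r]$, but with the inner product $I+\bar\Gamma$. Then $n\,\mathbb EX_1\bar HX_1^*=\mathcal T(x_T)$ and $[x_T]+[y]\lesssim1$. Taking expectations in $I=QW^{-1}+\sum_bQ_bX_bH_bX_b^*$ gives

$$
I=(\mathbb EQ)W^{-1}+(\mathbb EQ_1)\mathcal T(x_T)+\mathcal E,\qquad\mathcal E=n\,\mathbb E\,Q_1X_1(H_1-\bar H)X_1^* .
$$

For deterministic $Z$, Cauchy–Schwarz and (C3), applied conditionally on $Q_1$, give

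$$
|\operatorname{tr}Z\mathcal E|\le n\,(\mathbb E\|H_1-\bar H\|_{\rm HS}^2)^{1/2}(\mathbb E\|X_1^*ZQ_1X_1\|_{\rm HS}^2)^{1/2}\lesssim\|Z\|_{\rm HS}.
$$

Hence $\|\mathcal E\|_{\rm HS}\lesssim1$. We also have $\|\mathbb EQ_1-\mathbb EQ\|_{\rm HS}\lesssim1$. Putting $r_T=1/(1-y+x_T)$ and using (C5), we obtain $\|\mathbb EQ-\mathcal T(r_T)\|_{\rm HS}\lesssim1$.

Since $I-Q=Q\mathbf X\mathbf X^*-Q\mathcal T(y)$ and $\|Q\mathbf X\|^2\le\|Q\|$, we have $\mathbb E\|I-Q\|_{\rm HS}^2\lesssim T$. By (C4) and (C8), both $Q$ and $Q_1$ are $\approx_\epsilon r_T$ with $\epsilon\lesssim T^{-1/2}$.

*Step 2: identifying the filter.* Lemma 7 gives $\|\bar\Gamma-\Gamma[r_T]\|=O(\delta)$, so $d(r_T,\Phi_\delta(r_T))=O(\delta)$. Since $\|f\|_2^2\le C\,\Gamma[r](f,f)$, we also have $d(r,\Phi_\delta(r))=O(\delta)$. Proposition 3 for $\Phi_\delta$ then gives $d(r_T,r)=O(\delta)$.

The inner products defining $x_T$ and $x[r]$ therefore agree up to a factor $1+O(\delta)$. Hence $|x_T-x[r]|\le C\delta\,x[r]$, and (B1) gives $\|r_T-r\|_2\le C\delta\sqrt D$.

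*Step 3: edges and centering.* Let $Q'=(W^{-1}+\mathbf Y\mathbf Y^*)^{-1}$. Then

$$
Q-Q'=Q(\mathbf Y-\mathbf X)\mathbf Y^*Q'+Q\mathbf X(\mathbf Y-\mathbf X)^*Q'.
$$

Both $\|Q\mathbf X\|$ and $\|\mathbf Y^*Q'\|$ are bounded, so (C3) gives $\mathbb E\|Q-Q'\|_{\rm HS}^2\le CL$. Thus $Q'$, and its version $Q_1'$ without block $1$, are $\approx_\epsilon r_T$ with $\epsilon\lesssim T^{-1/2}$.

*Step 4: removing the extra penalty.* Let $J$ be the operator of the $L^2$ inner product. It is block diagonal and trace class, and $B=I-\delta J$. The operator $Q'$ is given by the formula for $\hat Q$ with $I$ in place of $B$. Put $\Delta=(B+G)^{-1}-(I+G)^{-1}\succeq0$. Then $Q'-\hat Q=W\mathbf Y\Delta\mathbf Y^*W\succeq0$, and

$$
\operatorname{tr}(Q'-\hat Q)\le C\operatorname{tr}\Delta G\le C\operatorname{tr}\Delta(B+G)=C\delta\operatorname{tr}J(I+G)^{-1}.
$$

The first diagonal block of $(I+G)^{-1}$ is $(I+Y_1^*Q_1'Y_1)^{-1}$. Let $J_1$ be the first block of $J$, so that $\operatorname{tr}J_1\le CL$. By exchangeability and Lemma 7,

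$$
\mathbb E\operatorname{tr}J(I+G)^{-1}\le n\bigl(\operatorname{tr}J_1(I+\Gamma[r_T])^{-1}+O(\delta)\bigr)\le CTD,
$$

because $r_T$ is bounded below by Step 2. As $\|Q'-\hat Q\|\le C$, it follows that $\mathbb E\|Q'-\hat Q\|_{\rm HS}^2\le CT\delta D$. Combining Steps 2–4, we get $\hat Q\approx_\epsilon r$ with $\epsilon=C\sqrt{\delta D}$.

*Step 5: the target.* Apply Lemma 7 to the target, now in $\mathcal G_1$, where $L=D$. The operator and the right-hand side of (C7) differ from those of (11) by $O_P(D^{3/2}\delta^{1/2})$.

In $\mathcal G_1$, we have $B+\Gamma^0[r]\succeq I/C$. By (B1), $\|\ell_i[r]\|\le C(1+\|1-r\|_2)\le C\sqrt D$. Therefore

$$
\|\hat g_i-g_i^\eta\|_2\le\|\hat g_i-g_i^\eta\|_{\mathcal G_1}=O_P(D^2\delta^{1/2})=O_P(T^{-a/10}).\qquad∎
$$

## D Proof of Proposition 5

By Proposition 4, it suffices to show that $\|g_i^\eta\|_2\to\infty$. Since $y=0$, we have $r\le1$. For every nonzero $f$ in the complexification of $\mathcal H$, it follows that

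$$
x[r](\omega)\ge x[1](\omega)\ge\frac{|\tilde f(\omega)|^2}{C(\eta\|f\|_{\mathcal H}^2+\|f\|_2^2)} .
$$

Choose $f$ close to $e^{\mathrm i\omega s}$ in $L^2$ and let $\eta\to0$. This gives $\liminf(1-r(\omega))\ge a_0$ for every $\omega$, with $a_0>0$ independent of $\omega$.

For small $\epsilon$, the triangle $f_\epsilon(s)=(1-s/\epsilon)_+$ satisfies $\|f_\epsilon\|_2^2=\epsilon/3$, $\operatorname{Re}\tilde f_\epsilon\ge0$ and $\int\operatorname{Re}\tilde f_\epsilon\,d\omega/2\pi=1/2$. By Fatou's lemma, $\liminf\int(1-r)\tilde f_\epsilon\,d\omega/2\pi\ge a_0/2$.

We next replace the triangle by a function in the range of the integral operator $\mathcal K$ of $k$. That range is dense in $\mathcal H$, hence in $H^1$. Its intersection with the closed hyperplane $\{f(A)=0\}$ is therefore dense in that hyperplane. On the hyperplane, $\|\operatorname{Re}\tilde f\|_1\le C\|f\|_{H^1}$, because the even extension of $f$ lies in $H^1(\mathbb R)$. We can thus choose $f=\mathcal K\phi$, independent of $\eta$, with

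$$
\|f\|_2^2\le\epsilon,\qquad\liminf\int(1-r)\tilde f\,\frac{d\omega}{2\pi}\ge\frac{a_0}4 .
$$

Test (11) with $f\mathbf e_i^\top$, and use $\langle\mathcal K\phi,u\rangle_{\mathcal H}=\int\phi u$. This gives

$$
\Lambda_i\int(1-r)\tilde f\,\frac{d\omega}{2\pi}\le\eta\|\phi\|_2\|g_i^\eta\|_2+C\sqrt\epsilon\,(1+\|g_i^\eta\|_2).
$$

If $\|g_i^\eta\|_2\le C_1$ along a subsequence, then $\Lambda_ia_0/4\le C\sqrt\epsilon\,(1+C_1)$ for every small $\epsilon$, which is impossible. ∎
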